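# A note on increase along rays for Minty vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crespi, Ginchev and Rocca proved that a vector function increases along the rays starting at a solution of its Minty variational inequality. They assumed that all positive linear scalarizations are radially lower semicontinuous, and they admitted infinite derivatives only in directions interior to the negative cone. We prove this theorem by a single supremum argument, carried out directly in the order of the image space. The argument needs only radially closed level sets in place of the assumption on scalarizations, which answers a question of those authors. We also show that, for a pointed cone in $\mathbb R^m$ and under their semicontinuity assumption, the restriction on infinite derivatives can be dropped.

**Keywords.** Minty vector variational inequality, Dini derivative, increasing-along-rays property, lower semicontinuity.

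**Mathematics Subject Classification.** 47J20, 49J52, 90C29.

## Introduction

A Minty variational inequality (VI) of differential type asks for a point $x^*$ such that, at every feasible point, the derivative of a function $f$ towards $x^*$ is nonpositive. For radially lower semicontinuous (lsc) real functions, Crespi, Ginchev and Rocca [2] related its solutions to the increasing-along-rays (IAR) property. In [3] they treated functions with values in a topological vector space ordered by a cone $C$.

The main result of [3] says that a solution of the vector VI yields the vector property $\mathrm{IAR}^+$. It is reached in three stages, Theorems 3, 5 and 8, the last of which contains the other two. The proof applies a functional from the polar cone, subtracts a chord and minimizes the difference. Finite and infinite derivatives are handled separately. A second auxiliary function is needed to show that the domain is star-shaped.

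The shortest scalar proof known to us is that of Lassonde [6, Prop. 1.1]. It rests on a mean value inequality of Jules and Lassonde [5, Lemma 3.1], which is also proved by minimizing an auxiliary function. To use it for vector functions, one must still transfer the VI to every scalarization and recover the vector inequality by separation.

The proof given here uses no scalarization, no mean value theorem and no existence theorem for minimizers. It treats finite and infinite derivatives together, and it obtains star-shapedness and monotonicity from the same inequality. Its device is classical: one takes the last point at which a function lies below a line of small slope. This is how the mean value inequality is proved in Dieudonné [4, Sect. 8.5], and by real induction in Clark [1, Sect. 5.1]. Our contribution is to observe that, with a slope in $\operatorname{int}C$, the device proves the whole theorem of [3] and requires only closed level sets.

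Section 1 fixes the notation. Section 2 contains the proof and answers the question posed after Theorem 3 of [3]. Section 3 answers, in finite dimensions, the question posed after Example 6 of [3].

## 1. Preliminaries

The setting is that of [3]. Let $X$ be a real linear space, $K\subset X$, and $Y$ a real topological vector space. Let $C\ne Y$ be a closed convex cone in $Y$ with nonempty interior. Then
$$C+\operatorname{int}C\subset\operatorname{int}C,\qquad C\cap(-\operatorname{int}C)=\emptyset .$$
For $y,z\in Y$ we write $y\le z$ when $z-y\in C$. This relation is transitive and compatible with addition.

Each $v\in Y\setminus\{0\}$ determines an infinite element $v_\infty$. Two vectors determine the same element exactly when one is a positive multiple of the other. For a cone $W$ put
$$W_\infty=\{w_\infty\mid w\in W\setminus\{0\}\},\qquad \tilde W=W\cup W_\infty .$$
In $\tilde Y$ the points of $Y$ keep their usual basic neighborhoods. The basic neighborhoods of $v_\infty$ are the sets
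$$(y+W)\cup W_\infty,\qquad y\in Y,\quad W\text{ an open cone containing }v. \tag{1}$$
Thus $\operatorname{int}\tilde C=\operatorname{int}C\cup(\operatorname{int}C)_\infty$.

Fix $v^0\in\operatorname{int}C$. A function $f:K\to Y$ is extended to $\tilde f:X\to\tilde Y$ by setting $\tilde f=v^0_\infty$ outside $K$. We regard $v^0_\infty\le y$ as false for all $y\in Y$. Hence *an inequality $\tilde f(x)\le y$ includes the assertion $x\in K$.*

For $x\in K$ and $u\in X$, the Dini derivative $\tilde f'(x,u)$ is the set of limits in $\tilde Y$ of the quotients
$$\frac{\tilde f(x+s_ku)-f(x)}{s_k},\qquad s_k\to0^+ .$$
A quotient equals $v^0_\infty$ when $x+s_ku\notin K$.

Fix $x^*\in K$ and write $x_t=x+t(x^*-x)$. The notation $\tilde f\in IAR^+(X,x^*)$ means that
$$\tilde f(x_t)\le f(x)\qquad\text{for all }x\in K,\ t\in[0,1]. \tag{2}$$
Since (2) can be applied again at each point of the segment, it is equivalent to the definition in [3]: for every $x\in K$, the segment $[x^*,x]$ lies in $K$ and $f$ increases on it from $x^*$ to $x$. In particular $x^*\in\ker K$, that is, $K$ is star-shaped at $x^*$. Taking $t=1$ gives $f(K)\subset f(x^*)+C$, that is, $x^*$ is an $a$-minimizer (ideal efficient point).

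The notation $\tilde f\in RLSC(X,x^*)$ means that the level sets
$$\{t\in[0,1]\mid \tilde f(x_t)\le y\},\qquad x\in K,\ y\in Y, \tag{3}$$
are closed. This is the radial $C$-lower semicontinuity of [3].

The remaining notation serves only for the corollaries. Let $C'$ be the cone of continuous linear functionals that are nonnegative on $C$. Each $\xi\in C'\setminus\{0\}$ is positive on $\operatorname{int}C$, and we put $\langle\xi,v^0_\infty\rangle=+\infty$. The separation theorem for convex sets with nonempty interior [8, Chap. II, 9.1] gives
$$C=\{y\in Y\mid\langle\xi,y\rangle\ge0\text{ for all }\xi\in C'\setminus\{0\}\}. \tag{4}$$

## 2. The generalized VI and the $\mathrm{IAR}^+$ property

Theorem 8 of [3] assumes that, at each $x\in K$, the derivative $\tilde f'(x,x^*-x)$ meets $-C$ or, failing that, meets $-\operatorname{int}\tilde C$. Equivalently,
$$\tilde f'(x,x^*-x)\cap\big((-C)\cup(-\operatorname{int}C)_\infty\big)\ne\emptyset,\qquad x\in K. \tag{5}$$
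It also imposes the VI at points outside $K$, which we shall not need.

**Theorem 1.** *Let $f:K\to Y$, $x^*\in K$ and $\tilde f\in RLSC(X,x^*)$. If $x^*$ satisfies (5), then $\tilde f\in IAR^+(X,x^*)$. In particular, $x^*\in\ker K$ and $x^*$ is an $a$-minimizer of $f$.*

*Proof.* Let $e\in\operatorname{int}C$. The set
$$(e-\operatorname{int}C)\cup(-\operatorname{int}C)_\infty$$
has the form (1) and contains $-C$. It is therefore a neighborhood of every point of $(-C)\cup(-\operatorname{int}C)_\infty$. It does not contain $v^0_\infty$. So (5) implies that, for every $z\in K$ and $e\in\operatorname{int}C$,
$$\tilde f\big(z+s(x^*-z)\big)\le f(z)+se\quad\text{for some arbitrarily small }s>0. \tag{6}$$

Now fix $x\in K$, $b\in[0,1]$ and $e\in\operatorname{int}C$, and put
$$S=\{t\in[0,b]\mid \tilde f(x_t)\le f(x)+te\},\qquad \tau=\sup S .$$
Note that $0\in S$. Since $te\le\tau e$ for $t\in S$, the set $S$ lies in the closed level set (3) with $y=f(x)+\tau e$. That level set then contains $\tau$. Hence $\tau\in S$, and in particular $x_\tau\in K$.

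Suppose $\tau<b$. Apply (6) at $z=x_\tau$, with $(1-\tau)e$ in place of $e$, choosing $s$ so small that $h=s(1-\tau)\le b-\tau$. Since $x_\tau+s(x^*-x_\tau)=x_{\tau+h}$, we get
$$\tilde f(x_{\tau+h})\le f(x_\tau)+he\le f(x)+(\tau+h)e .$$
Thus $\tau+h\in S$, a contradiction.

Consequently $b=\tau\in S$, that is, $x_b\in K$ and $f(x)+be-f(x_b)\in C$. Replace $e$ by $e/n$ and let $n\to\infty$. As $C$ is closed, $f(x_b)\le f(x)$, which is (2). $\square$

To recover the statement in [3], it remains to see that its semicontinuity hypothesis implies ours.

**Corollary 1** ([3, Theorem 8]). *Let $f:K\to Y$ and $x^*\in K$. Suppose that*
$$t\mapsto\langle\xi,\tilde f(x_t)\rangle\ \text{ is lsc on }[0,1]\quad\text{for all }x\in K,\ \xi\in C'\setminus\{0\}. \tag{7}$$
*If $x^*$ satisfies (5), then $\tilde f\in IAR^+(X,x^*)$, $x^*\in\ker K$, and $x^*$ is an $a$-minimizer of $f$.*

*Proof.* By (4), the level set (3) is the intersection of the closed sets
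$$\{t\in[0,1]\mid\langle\xi,\tilde f(x_t)\rangle\le\langle\xi,y\rangle\},\qquad \xi\in C'\setminus\{0\}.$$
Hence Theorem 1 applies. $\square$

**Remark 1.** If $x^*\in\ker K$ is assumed, then $\tilde f=f$ on all the segments involved. Corollary 1 becomes Theorem 5 of [3]. It becomes Theorem 3 of [3] if, in addition, the derivative always meets $-C$.

**Remark 2.** Condition (7) is strictly stronger than closedness of the sets (3), see [3, Example 3]. Under the weaker condition, Theorem 2 of [3] uses a vector Weierstrass theorem and concludes only that increments along rays avoid $-\operatorname{int}C$. The authors ask whether their $\mathrm{IAR}^+$ results remain true under that condition. Theorem 1 gives a positive answer for Theorems 3, 5 and 8. It also contains their Theorem 2, because $C\cap(-\operatorname{int}C)=\emptyset$.

## 3. Pointed cones and the extended VI

Admitting infinite derivatives in all directions of $-C$ leads to the VI
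$$\tilde f'(x,x^*-x)\cap(-\tilde C)\ne\emptyset,\qquad x\in K. \tag{8}$$
Example 6 of [3], where $C$ is a half-plane in $\mathbb R^2$, satisfies (7) and (8) but lacks the $\mathrm{IAR}^+$ property. It is asked there whether this can happen for a pointed cone, meaning $C\cap(-C)=\{0\}$. Applying Theorem 1 to half-spaces shows that in finite dimensions it cannot. The "if" part below is the content of Theorems 4 and 7 of [3] at points of $K$, and is included for completeness.

**Corollary 2.** *Let $Y=\mathbb R^m$ and let $C$ be pointed. Suppose that $f:K\to Y$ and $x^*\in K$ satisfy (7). Then $x^*$ solves (8) if and only if $\tilde f\in IAR^+(X,x^*)$.*

*Proof.* The cone $C'$ has nonempty interior. Otherwise it would be orthogonal to some $v\ne0$, and (4) would give $\pm v\in C$.

Assume (8) and take $\xi\in\operatorname{int}C'$. Then $\xi$ is positive on $C\setminus\{0\}$, so the half-space $H=\{y\mid\langle\xi,y\rangle\ge0\}$ satisfies
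$$v^0\in\operatorname{int}H,\qquad -\tilde C\subset(-H)\cup(-\operatorname{int}H)_\infty .$$
The derivative $\tilde f'$ is unchanged when $C$ is replaced by $H$. Thus (5) holds for $H$, and the level sets (3) for $H$ are closed by (7). Theorem 1 gives $x_t\in K$ and
$$\langle\xi,f(x)-f(x_t)\rangle\ge0\qquad\text{for all }x\in K,\ t\in[0,1].$$
Since $\operatorname{int}C'$ is dense in $C'$, this holds for all $\xi\in C'$. Now (4) gives (2).

Conversely, assume (2) and let $x\in K$. The quotients $q_k=k\,(f(x_{1/k})-f(x))$ lie in $-C$. If they have a bounded subsequence, they have a subsequential limit in $-C$. Otherwise $\|q_k\|\to\infty$, and along a subsequence $q_k/\|q_k\|$ tends to a unit vector $v\in-C$. Along it $(q_k-y)/\|q_k\|\to v$ for every $y\in Y$, so $q_k\to v_\infty$ by (1). In both cases (8) holds at $x$. $\square$

## 4. Final remarks

The infinite elements enter the proof of Theorem 1 only through the passage from (5) to (6). Since (2) plainly implies (6), the proof shows that these two conditions are equivalent whenever $\tilde f\in RLSC(X,x^*)$, in any dimension.

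Examples 1 and 6 of [3] show, respectively, that semicontinuity cannot be omitted from Theorem 1 and that (5) cannot in general be replaced by (8). We have not determined whether (8) implies the $\mathrm{IAR}^+$ property under (7) for every pointed cone in an infinite-dimensional space. Nor have we determined whether closed level sets suffice in Corollary 2.

## References

[1] P.L. Clark, The instructor's guide to real induction. arXiv:1208.0973 (2012).

[2] G.P. Crespi, I. Ginchev and M. Rocca, Minty variational inequalities, increase-along-rays property and optimization. *J. Optim. Theory Appl.* **123** (2004) 479–496.

[3] G.P. Crespi, I. Ginchev and M. Rocca, A note on Minty type vector variational inequalities. *RAIRO Oper. Res.* **39** (2005) 253–273.

[4] J. Dieudonné, *Foundations of Modern Analysis*. Academic Press, New York (1960).

[5] F. Jules and M. Lassonde, Subdifferential test for optimality. *J. Global Optim.*, doi:10.1007/s10898-013-0078-6; arXiv:1212.0532.

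[6] M. Lassonde, Characterization of the monotone polar of subdifferentials. arXiv:1307.1826 (2013).

[7] D.T. Luc, *Theory of Vector Optimization*. Springer-Verlag, Berlin (1989). (Background on functions with closed level sets and on ideal efficient points.)

[8] H.H. Schaefer, *Topological Vector Spaces*. Macmillan, New York (1966).
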